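\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\hatX}{\mathbf{\hat X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\DeclareMathOperator{\sgn}{sgn}

\title{On one-bit encoders of the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stochastic encoders can beat every deterministic encoder when reconstructions have to be distributed like the data. Theis and Agustsson showed this by compressing a random point of the circle to one bit. Their lower bound for deterministic encoders first reduces the problem to ordinary quantization and then finds the best quantizer. We give a short proof that needs neither step. Lifting the circle to the sphere makes its projections uniform, and exchanging two independent samples then yields the sharp constant. The only function left to optimize is $p(1-p)$.
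\end{abstract}

\section{Introduction}
A lossy codec turns data into a short message and the message into an approximation of the data. Both steps may use random numbers, and it can matter whether they use the same ones. This paper gives a simple proof that it does.

Let $\X$ be a random vector in $\mathbb{R}^n$. A \textit{codec} with $N$ messages is a pair of measurable functions
\begin{align}
    f: \mathbb{R}^n \times [0,1) \to \{0,\dots,N-1\}, \qquad
    g: \{0,\dots,N-1\} \times [0,1) \to \mathbb{R}^n.
\end{align}
Let $U, U_1, U_2$ be uniform on $[0,1)$, independent of each other and of $\X$. The message $K$ and the reconstruction $\hatX$ are produced in one of two ways:
\begin{align}
    K &= f(\X, U), & \hatX &= g(K, U) && \text{(\textit{shared} randomness)}, \\
    K &= f(\X, U_1), & \hatX &= g(K, U_2) && \text{(\textit{private} randomness)}.
\end{align}
An encoder is \textit{deterministic} if it does not depend on its second argument. The two settings then coincide, so a lower bound for private randomness covers all deterministic encoders.

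\citet{theis2021} proved that shared randomness lowers the distortion of one-bit codecs on the circle if $\hatX$ has to be distributed like $\X$. Their lower bound takes four steps. The first shows that, with private randomness, the constraint on $\hatX$ at least doubles the smallest squared error \citep[see also][]{yan2021}. The second replaces an arbitrary encoder by a nearest-neighbor encoder. The third identifies its cells as arcs of lengths $t$ and $2\pi-t$ and computes the error, which is $1-(2-2\cos t)/(2\pi t-t^2)$. The fourth, stated there without details, is that this function is smallest at $t=\pi$.

The simplest version of this proof that we know is due to \citet[Section~II-A]{hussein2026}. They shorten the first step to three lines and refer to the original paper for the others. \citet{rosenblatt2023} treat ordinary quantization of the circle with any number of arcs through stationarity conditions. \citet{zhou2024} study limited shared randomness and show that dithering is optimal when it is unlimited. \citet{zou2026} determine the optimal distortion on the circle for all numbers of messages and shared seeds. Their more general converse also reduces the problem to optimal quantization, which they treat separately in an appendix that we have not examined.

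Here we replace all four steps by one estimate (Lemma~\ref{lem:bit}), applied once to the data and once to the reconstruction. Its ingredients are classical. One is Archimedes' area-preserving map from the cylinder to the sphere. The other is the cancellation that relates rank sums to pair counts in the test of \citet{mann1947}. We prove both where we use them. One-bit quantizers have also been studied through one-dimensional projections by \citet{bhadane2022}. Our contribution is to make these projections uniform by a lift, which loses nothing in the constant.

\section{Perfect perceptual quality}
A codec has \textit{perfect perceptual quality} if $\hatX \sim \X$ \citep{blau2018}. We measure its distortion by $D = \frac12 \E[\|\X-\hatX\|^2]$. If $\X$ lies on the unit circle, then so does $\hatX$, and
\begin{align}
    D = 1 - \E[\X^\top \hatX].
\end{align}
The task is therefore to make the correlation $\E[\X^\top\hatX]$ large.

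With private randomness, $U_2$ is independent of $(\X,K)$. Given $K=k$, the reconstruction $g(k,U_2)$ is thus independent of $\X$. Summing over the messages with $p_k = P(K=k) > 0$, we get
\begin{align}
    \label{eq:factor}
    \E[\X^\top\hatX] = \sum_k \frac{\E[1_{K=k}\,\X]^\top \, \E[1_{K=k}\,\hatX]}{p_k}.
\end{align}
This is the only property of private randomness that the next section uses.

\section{One bit on the circle}
We prove the following result.

\begin{theorem}[\citealp{theis2021}]
    \label{th:main}
    Let $\X$ be uniform on the unit circle, and consider codecs with two messages and perfect perceptual quality.
    \begin{enumerate}
        \item[(a)] There is a codec with shared randomness and $D = 1-2/\pi$.
        \item[(b)] There is a codec with a deterministic encoder and $D = 1-4/\pi^2$.
        \item[(c)] Every codec with private randomness, and hence every codec with a deterministic encoder, has $D \geq 1-4/\pi^2$.
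    \end{enumerate}
\end{theorem}

Sharing randomness thus removes about 38.9\% of the distortion.

\subsection{Vector quantization and universal quantization}
\label{sec:codecs}
One calculation gives both (a) and (b). Let $\B$ be the unit vector with angle $\pi(U-\frac12)$, which is uniform on the right half of the circle. For a unit vector $\A$ that depends only on $U$, set
\begin{align}
    K = 1_{\A^\top\X \geq 0}, \qquad \hatX = (2K-1)\,\B.
\end{align}
Given $U$, the sign $2K-1$ is fair, so $\hatX$ is uniform on the whole circle. For a fixed unit vector $\ab$ we have $\E[\sgn(\ab^\top\X)\,\X] = \frac{2}{\pi}\ab$, because $|\cos|$ has mean $2/\pi$ and the component orthogonal to $\ab$ cancels by reflection. Conditioning on $U$ gives
\begin{align}
    \E[\X^\top\hatX] = \frac{2}{\pi}\,\E[\A^\top\B].
\end{align}
The choice $\A=\B$ has correlation $2/\pi$, which proves (a). The choice $\A=(1,0)^\top$ makes the encoder deterministic and has correlation $(2/\pi)^2$, which proves (b).

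Up to relabeling, these are the two codecs of \citet{theis2021}, the first being a form of universal quantization \citep{ziv1985}. Its description as a randomly rotated quantizer appears in \citet{zhou2024} and \citet{zou2026}.

\subsection{Lifting to the sphere}
The next lemma bounds how strongly a bit can be correlated with a point of the circle. It does not matter whether the bit is computed from the point or the point from the bit.

\begin{lemma}
    \label{lem:bit}
    Let $\X$ be uniform on the unit circle and let $K \in \{0,1\}$ have mean $p$. Whatever their joint distribution,
    \begin{align}
        \|\E[K\X]\| \leq \frac{4}{\pi}\,p(1-p).
    \end{align}
\end{lemma}

\begin{proof}
    Draw a height $H$ uniformly from $[-1,1]$, independently of $(\X,K)$, and let $R=\sqrt{1-H^2}$. Then $\E[R]=\pi/4$, the area of a quarter disk. The point $(R\X,H)$ is uniform on the unit sphere. Indeed, the map
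    \begin{align}
        (\theta,h) \mapsto (r\cos\theta,\; r\sin\theta,\; h), \qquad r=\sqrt{1-h^2},
    \end{align}
    preserves area, since its two partial derivatives are orthogonal and have lengths $r$ and $1/r$. By rotational symmetry, the component of this point along any unit vector is distributed like $H$. In particular, for any unit vector $\eb\in\mathbb{R}^2$, the variable $T = R\,\eb^\top\X$ is uniform on $[-1,1]$.

    Let $(K',T')$ be an independent copy of $(K,T)$. For $t\in[-1,1]$ we have $\E[\sgn(t-T')] = \frac{1+t}{2}-\frac{1-t}{2} = t$. Also $\E[KK'\sgn(T-T')]=0$, because exchanging the two copies reverses its sign. Hence
    \begin{align}
        \frac{\pi}{4}\,\eb^\top\E[K\X]
        = \E[KT]
        &= \E[K\sgn(T-T')] \\
        &= \E[K(1-K')\sgn(T-T')] \leq p(1-p).
    \end{align}
    The claim follows since $\eb$ was arbitrary.
\end{proof}

\subsection{Private randomness}
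\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
    Let $p=P(K=1)$, $\vb=\E[K\X]$ and $\wb=\E[K\hatX]$. Both $\X$ and $\hatX$ have mean zero, so $\E[(1-K)\X]=-\vb$ and $\E[(1-K)\hatX]=-\wb$. If $p\in\{0,1\}$, the correlation is zero by Eq.~\ref{eq:factor}. Otherwise Eq.~\ref{eq:factor} and Lemma~\ref{lem:bit}, applied to $(\X,K)$ and to $(\hatX,K)$, give
    \[
        \E[\X^\top\hatX]
        = \frac{\vb^\top\wb}{p} + \frac{\vb^\top\wb}{1-p}
        \leq \frac{\|\vb\|\,\|\wb\|}{p(1-p)}
        \leq \frac{16}{\pi^2}\,p(1-p)
        \leq \frac{4}{\pi^2}. \qedhere
    \]
\end{proof}

\section{Discussion}
The proof of Theorem~\ref{th:main} is now complete and does not depend on the appendices. It never modifies the encoder or asks what its cells look like. It uses no doubling theorem, no formula for the error of an arc and no trigonometric inequality. Its only estimates are $\sgn\leq 1$, the Cauchy--Schwarz inequality in the plane, and $p(1-p)\leq\frac14$.

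The quantization bound on which the earlier proof rests becomes a by-product. For $0<p<1$, the lemma gives
\begin{align}
    \E[\|\X-\E[\X\mid K]\|^2] = 1-\frac{\|\vb\|^2}{p(1-p)} \geq 1-\frac{4}{\pi^2}.
\end{align}
One can also see why the lift is lossless. If $K$ indicates the half circle centered at $\eb$, then it indicates the event $T>0$, since multiplying by $R$ does not change signs. So $T>T'$ almost surely when $K=1$ and $K'=0$, and the lemma holds with equality.

The doubling theorem concerns arbitrary sources and is of interest in its own right. Appendix~A proves it for completeness, by a small variation on a known argument. The lift, on the other hand, is tailored to one bit. Appendix~B handles other rates by combining Eq.~\ref{eq:factor} with a rearrangement, at the price of an optimization over the probabilities of the messages. We do not know whether a symmetry argument can remove that step too.

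\begin{thebibliography}{11}

\bibitem[Bhadane and Wagner(2022)]{bhadane2022}
S.~Bhadane and A.~B. Wagner.
\newblock On one-bit quantization.
\newblock arXiv:2202.05292, 2022.

\bibitem[Blau and Michaeli(2018)]{blau2018}
Y.~Blau and T.~Michaeli.
\newblock The perception-distortion tradeoff.
\newblock In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, pages 6228--6237, 2018.

\bibitem[Hussein et~al.(2026)]{hussein2026}
A.~Hussein, J.~Chen, C.~Tian, and S.~S. Pradhan.
\newblock Constructive approaches to perception-aware lossy source coding: Information-theoretic guidelines.
\newblock arXiv:2604.19515, 2026.

\bibitem[Lieb and Loss(2001)]{lieb2001}
E.~H. Lieb and M.~Loss.
\newblock \emph{Analysis}.
\newblock American Mathematical Society, second edition, 2001.

\bibitem[Mann and Whitney(1947)]{mann1947}
H.~B. Mann and D.~R. Whitney.
\newblock On a test of whether one of two random variables is stochastically larger than the other.
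\newblock \emph{Annals of Mathematical Statistics}, 18(1):50--60, 1947.

\bibitem[Rosenblatt and Roychowdhury(2023)]{rosenblatt2023}
J.~Rosenblatt and M.~K. Roychowdhury.
\newblock Uniform distributions on curves and quantization.
\newblock \emph{Communications of the Korean Mathematical Society}, 38(2):431--450, 2023.

\bibitem[Theis and Agustsson(2021)]{theis2021}
L.~Theis and E.~Agustsson.
\newblock On the advantages of stochastic encoders.
\newblock In \emph{Neural Compression Workshop at ICLR}, 2021. arXiv:2102.09270.

\bibitem[Yan et~al.(2021)]{yan2021}
Z.~Yan, F.~Wen, R.~Ying, C.~Ma, and P.~Liu.
\newblock On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework.
\newblock In \emph{International Conference on Machine Learning}, 2021. arXiv:2106.02782.

\bibitem[Zhou and Tian(2024)]{zhou2024}
R.~Zhou and C.~Tian.
\newblock Staggered quantizers for perfect perceptual quality: A connection between quantizers with common randomness and without.
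\newblock arXiv:2406.19248, 2024.

\bibitem[Ziv(1985)]{ziv1985}
J.~Ziv.
\newblock On universal quantization.
\newblock \emph{IEEE Transactions on Information Theory}, 31(3):344--347, 1985.

\bibitem[Zou et~al.(2026)]{zou2026}
J.~Zou, A.~Hussein, and J.~Chen.
\newblock The distortion-rate-perception function of spherical sources with limited common randomness.
\newblock arXiv:2612.16018, 2026.

\end{thebibliography}

\section*{Appendix A}
This appendix proves the doubling theorem for a general source. Taking infima over codecs in the statement below gives Theorem~2 of \citet{theis2021}.

\begin{theorem}
    Let $\X$ be an integrable random vector in $\mathbb{R}^n$. For every codec with $N$ messages, private randomness and $\hatX\sim\X$, there is a deterministic encoder $f^*$ with $N$ messages such that
    \begin{align}
        \E[\|\X-\hatX\|^2] \geq 2\,\E[\|\X-\E[\X\mid f^*(\X)]\|^2].
    \end{align}
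\end{theorem}

\begin{proof}
    Discard messages of probability zero. We may assume that the left side is finite. Given $K=k$, the vectors $\X$ and $\hatX$ are independent, so by Fubini's theorem $\E[\|\X-\mathbf{y}\|^2\mid K=k]$ is finite for some point $\mathbf{y}$. As there are finitely many messages, $\X$ and $\hatX$ are square integrable.

    Let $\cb_k=\E[\X\mid K=k]$ and $\delta(\x)=\min_k\|\x-\cb_k\|^2$, and let $f^*(\x)$ be the first index that attains this minimum. Given $K$, the vector $\X-\cb_K$ has mean zero and is independent of $\hatX-\cb_K$. Therefore
    \begin{align}
        \E[\|\X-\hatX\|^2]
        &= \E[\|\X-\cb_K\|^2] + \E[\|\hatX-\cb_K\|^2] \\
        &\geq \E[\delta(\X)] + \E[\delta(\hatX)]
        = 2\,\E[\|\X-\cb_{f^*(\X)}\|^2],
    \end{align}
    where the last step uses $\hatX\sim\X$. Replacing $\cb_{f^*(\X)}$ by $\E[\X\mid f^*(\X)]$ cannot increase the error.
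\end{proof}

The decomposition is that of \citet{theis2021}, and the argument is essentially Remark~2 of \citet{hussein2026}. Bounding both terms by the same function $\delta$ only spares us from reading the decoder backwards as a stochastic encoder.

\section*{Appendix B}
This appendix treats the circle at other rates. The two distortions below were recorded by \citet{theis2021}. Their optimality is contained in Theorem~4 of \citet{zou2026} and, for shared randomness, in Theorem~3 of \citet{zhou2024}.

\begin{theorem}
    Let $\X$ be uniform on the unit circle and let $s_N=\frac{N}{\pi}\sin\frac{\pi}{N}$. With $N$ messages and perfect perceptual quality, the smallest distortion is $1-s_N$ with shared randomness and $1-s_N^2$ with private randomness. A deterministic encoder attains the latter.
\end{theorem}

\begin{proof}
    Let $\beta=\frac{2\pi}{N}(U-\frac12)$, and let $\alpha$ be either $\beta$ or $0$. The encoder writes the angle of $\X$ modulo $2\pi$ as $\alpha+2\pi K/N+\varepsilon$ with $\varepsilon\in[-\pi/N,\pi/N)$. Then $K$, $\varepsilon$ and $U$ are independent and uniform. The decoder outputs the angle $\beta+2\pi K/N$, which is uniform modulo $2\pi$. The correlation is $\E[\cos(\varepsilon+\alpha-\beta)]=s_N\,\E[\cos(\alpha-\beta)]$. This equals $s_N$ for $\alpha=\beta$ and $s_N^2$ for the deterministic encoder with $\alpha=0$.

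    For the converse we use the bathtub principle \citep[Theorem~1.14]{lieb2001}, which here takes one line. Let $I$ indicate any event of probability $p$, let $\eb$ be a unit vector, and let $J$ indicate the event $\eb^\top\X\geq\cos\pi p$, which also has probability $p$. Taking expectations in $(J-I)(\eb^\top\X-\cos\pi p)\geq0$ gives $\eb^\top\E[I\X]\leq\E[J\,\eb^\top\X]=\sin(\pi p)/\pi$. Hence
    \begin{align}
        \label{eq:bathtub}
        \|\E[I\X]\| \leq \frac{\sin\pi p}{\pi}.
    \end{align}

    With shared randomness, condition on $U$. Then $\X$ is still uniform and, almost surely, each message of conditional probability $p_k>0$ is decoded to a fixed unit vector. The conditional correlation is therefore at most $\sum_k\sin(\pi p_k)/\pi$, which is at most $s_N$ by concavity.

    With private randomness, apply Eq.~\ref{eq:bathtub} to both $\X$ and $\hatX$ in Eq.~\ref{eq:factor}. The correlation is at most $\sum_k\varphi(p_k)$, where
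    \begin{align}
        \varphi(p) = \frac{\sin^2\pi p}{\pi^2p} = \frac1\pi\int_0^1\sin(2\pi pt)\,dt, \qquad \varphi(0)=0.
    \end{align}
    For distinct $p,q\geq0$ with $p+q\leq1$,
    \begin{align}
        \varphi(p)+\varphi(q)
        = \frac2\pi\int_0^1\sin(\pi(p+q)t)\cos(\pi(p-q)t)\,dt
        < 2\,\varphi\Big(\frac{p+q}{2}\Big),
    \end{align}
    because for $0<t<1$ the sine is positive and the cosine is less than one. The continuous function $\sum_k\varphi(p_k)$ attains its maximum on the probability simplex, and by this inequality a maximizer cannot have two different entries. The maximum is thus $N\varphi(1/N)=s_N^2$.
\end{proof}

The last step is the averaging argument commonly used to show that, among polygons with a given number of vertices on a circle, the regular one has the largest area.

\end{document}
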